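# ORACLE EFFICIENT FORECASTING IN LARGE VECTOR AUTOREGRESSIONS WHEN THE GROUPS ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stable Gaussian vector autoregressions with $N$ series, $T$ observations and a well conditioned error covariance. Each equation has at most $k$ relevant regressors, which form a bounded number of groups. The groups are shared by the equations but are unknown. We ask whether the mean square forecast error, averaged over the series, can come within $o(k/T)$ of that of least squares on the relevant regressors. This is required uniformly, with no lower bound on the non-zero coefficients.

Let $T$ be at most polynomial in $N$ and exceed $k$ by a suitable power of $\log N$. If $k=o(\log N)$, no estimator succeeds. If $k/\log N\to\infty$, some estimator does. If $k$ exceeds $\sqrt N$ by a suitable power of $\log N$, a polynomial time estimator does. When $k/\log N\to\infty$, $k\le N^{1/2-\delta}$ and $T\ge N$, a planted submatrix conjecture implies that no polynomial time estimator improves on the order $k\log N/T$ of the Lasso. The lower bounds are proved for one lag.

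*Key words:* Vector autoregression, group sparsity, unknown groups, oracle inequality, forecasting, computational lower bounds.

*JEL classifications:* C32, C53, C55.

## 1. Introduction

Large vector autoregressions (VARs) are often estimated on the premise that each equation involves few of the available regressors. The natural yardstick is an oracle that applies least squares to these regressors alone. With $k$ of them, $T$ observations and error variance $\sigma^2$, estimation adds about $\sigma^2k/T$ to the oracle's mean square forecast error.

Callot and Kock (2014) showed that the adaptive Lasso of Zou (2006) and the adaptive group Lasso reproduce the limiting distribution of such an oracle in VARs of fixed dimension. They recorded two reservations. First, the result is pointwise. It does not cover coefficients of order $T^{-1/2}$, where consistent selection procedures have large risk (Leeb and Pötscher, 2008). Second, grouping only helps if the researcher has chosen the groups well. In their forecasting experiment the groups were built from eight economic categories, and the plain Lasso was on average more accurate than both adaptive estimators.

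This paper determines when both reservations can be removed in the model

$$y_t=\sum_{l=1}^pB_ly_{t-l}+e_t, \tag{1}$$

where $y_t$ is $N\times1$ and $N$ may exceed $T$. With unknown groups, each equation on its own is an unstructured sparse regression, for which selection costs a factor $\log(N/k)$ in risk. A VAR, however, has $N$ equations that share the same groups. Their evidence can be pooled even when no individual coefficient is distinguishable from zero.

Our main result is an oracle inequality for stable Gaussian VARs with leading constant arbitrarily close to one. It needs no minimum signal strength and no incoherence or sparsity condition on the covariance of the regressors. Together with two lower bounds, it leads to two thresholds when each equation has a bounded number of active groups and $T$ is as in the abstract.

* Uniform oracle efficiency becomes possible when $k$ passes $\log N$.
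* It becomes possible in polynomial time when $k$ passes $\sqrt N$, up to logarithms. The exponent $1/2$ cannot be lowered if a planted submatrix conjecture holds and $T\ge N$.

With known groups, polynomial time suffices as soon as $k$ exceeds a power of $\log N$. Between the thresholds, therefore, the first order value of a correct economic classification is computational.

Rates for the Lasso in large VARs are given by Kock and Callot (2015) and Basu and Michailidis (2015). Klopp and Tsybakov (2015) show that the logarithmic factor is unavoidable for matrices with unrelated sparse rows. Large *known* groups remove it up to a constant; see Huang and Zhang (2010) and Lounici et al. (2011) for regression, and Basu et al. (2015) and Melnyk and Banerjee (2016) for group penalties in VARs. Constant one is attainable for known blocks in the sequence model (Cavalier and Tsybakov, 2001). Methods that learn structure from several tasks were proposed by Shervashidze and Bach (2015), Frecon et al. (2018) and, for VARs, Gregorova et al. (2017). Gao et al. (2020) obtain rates for general unknown structures without computational guarantees. We know of no earlier result that attains the oracle's constant in polynomial time with unknown groups and correlated regressors.

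Several ingredients are borrowed. Optimizing over fractional inclusion weights is related to Beran and Dümbgen (1998). Enlarging and then pruning a support is the idea of Needell and Tropp (2009) and Baraniuk et al. (2010). Nuclear norm relaxations for hidden submatrices appear in Chen and Xu (2016), and Ma and Wu (2015) study the hardness of detecting such submatrices. We apply the nuclear norm to the *sparsity pattern*. The coefficient matrix itself may have full rank.

Section 2 sets up the model, and Section 3 presents the estimator and the oracle inequality. Section 4 treats unknown groups and gives the lower bounds. Section 5 turns to forecasts from the end of the sample. The proofs are in the appendix.

## 2. Model and notation

Put $P=Np$, $x_t=(y_{t-1}',\dots,y_{t-p}')'$ and $B=(B_1,\dots,B_p)$. Then (1) reads

$$y_t=Bx_t+e_t,\qquad t=1,\dots,T. \tag{2}$$

Let $\beta_i'$ be row $i$ of $B$ and let $F$ be the companion matrix. Write $\Gamma=\mathbb E x_tx_t'$, $\Sigma=\mathbb Ee_te_t'$, $\sigma_i^2=\Sigma_{ii}$ and $\|v\|_\Gamma^2=v'\Gamma v$. The risk of an estimator is

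$$R(\hat B)=\frac1N\sum_{i=1}^N\mathbb E\|\hat\beta_i-\beta_i\|_\Gamma^2 .$$

This is the average excess mean square error in forecasting an independent realization.

A *pattern* is a set $S\subseteq\{1,\dots,N\}\times\{1,\dots,P\}$, which we identify with its zero-one matrix. Its $i$th row is the index set $S_i$, and its *width* is $\max_i|S_i|$. If $B$ vanishes off $S$, the usual first order risk of least squares on $S$ is

$$R^*(S)=\frac1{NT}\sum_{i=1}^N\sigma_i^2|S_i|. \tag{3}$$

This is our oracle benchmark. It is the risk implied by the limiting covariance in Callot and Kock (2014).

**2.1. Further notation.** Let $L=\log(NT)$ with $N,T\ge3$. We write $\|\cdot\|$ for the Euclidean and operator norms. The Frobenius, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$. The entrywise product is $\circ$, and $\langle W,D\rangle=\sum_{ij}W_{ij}D_{ij}$. We put $B_S=S\circ B$. For index sets $V,V'$, the symbol $\Gamma_{VV'}$ denotes a submatrix, and $\Gamma_V=\Gamma_{VV}$. Positive constants $c,C$ depend only on $p$ and on the numbers $K,\rho$ introduced below.

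## 3. The pooled selection estimator

The user chooses an integer $k\ge1$, a number $\varepsilon\in(0,1)$ and a possibly empty collection $\mathcal H$ of patterns of width at most $k$, called *tiles*. Let $\ell\ge1$ satisfy $|\mathcal H|\le(NP)^\ell$. Set

$$J=\lceil C_0\log T\rceil,\qquad n=\Big\lfloor\frac{\varepsilon T}{8J+10}\Big\rfloor,\qquad\lambda=C_1L^{3/2},\qquad\omega=\sqrt N+\frac Nn .$$

The *price* of an $N\times P$ matrix is the norm

$$\pi(W)=\min\Big\{\omega\|W_0\|_*+\|W_1\|_1+\sum_{H\in\mathcal H}|\alpha_H|\sqrt{\ell|H|}\ :\ W=W_0+W_1+\sum_{H\in\mathcal H}\alpha_HH\Big\}. \tag{4}$$

An isolated entry costs at most one. A pattern of low rank, or one built from large tiles, can cost far less than its number of entries.

Let $\mathcal W$ consist of the matrices with entries in $[0,1]$ and row sums at most $k$. Given a matrix $D$, the random pattern $\operatorname{Sel}(D)$ is obtained as follows. First find, to accuracy $1/T$ in the objective,

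$$\hat W\in\arg\max_{W\in\mathcal W}\ \langle W,D\rangle-\lambda\pi(W). \tag{5}$$

Then, in each row, place half-open intervals of lengths $\hat W_{ij}$ end to end. Select those that meet $u+\mathbb Z$, where $u$ is uniform on $[0,1)$. The result has width at most $k$ and contains $(i,j)$ with probability $\hat W_{ij}$.

Cut the sample into $2J+2$ short blocks of $n$ observations and one long block. Every block is followed by a gap of $n$ unused observations. The long block contains at least $(1-\varepsilon/2)T$ observations.

Consider a short block with regressor matrix $X$ and response vectors $Y_i$. Given a pattern $U$, let $\hat b_i\in\mathbb R^P$ be the least squares coefficient of $Y_i$ on the regressors in $U_i$, taken to be zero if it is not unique. Let $z(U)$ be the matrix with rows

$$z_i=\sqrt n\,\hat b_i+n^{-1/2}X'(Y_i-X\hat b_i).$$

It contains scaled coefficients on $U$ and scaled residual covariances off $U$. We write $z^1(U)$ and $z^2(U)$ for this statistic on two short blocks that have not been used before. The estimator has three steps.

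1. **Growth.** Start from $U=\emptyset$. Replace $U$ by $U\cup\operatorname{Sel}\big(U^c\circ z^1(U)\circ z^2(U)\big)$, and do this $J$ times.
2. **Pruning.** Put $\hat S=\operatorname{Sel}\big(U\circ z^1(U)\circ z^2(U)-\hat\Lambda\big)$. Here $\hat\Lambda_{ij}=\varepsilon n\hat\sigma_i^2/T$, and $\hat\sigma_i^2=\|Y_i-X\hat b_i\|^2/n$ is computed on the first block of this step.
3. **Refitting.** Let $\hat B$ be least squares on $\hat S$, equation by equation, on the long block. A row that is not unique, or has norm above $T$, is set to zero.

Since (5) is a semidefinite program, the running time is polynomial in $N$, $T$ and $|\mathcal H|$.

**Assumptions**

1. The $e_t$ are i.i.d. $\mathcal N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$.
2. The process is stationary, and $\|F^h\|\le K\rho^h$ for all $h\ge0$.

Here $K\ge1$, $\rho\in(0,1)$ and $p$ are fixed. Assumption 2 makes the usual root condition uniform in the dimension. Neither assumption requires $B$ to be sparse.

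**Theorem 1.** *Let Assumptions 1–2 hold. There are constants $C_0,C_1,c_0,C$ for which the following is true whenever $\varepsilon\le c_0$ and $kL^3\le c_0\varepsilon T$. For any pattern $S$ of width at most $k$, define*

$$r(S)=\frac{\|B_{S^c}\|_F^2}{\varepsilon N}+\frac{L^{5/2}\pi(S)}{\varepsilon^2NT}+\frac1{\varepsilon^{5/2}}\Big(\frac{kL^3}T\Big)^{3/2}.$$

1. *Risk: $R(\hat B)\le(1+\varepsilon)R^*(S)+Cr(S)$.*
2. *Selection: if $B$ vanishes off $S$ and $B_{ij}^2\ge32K\varepsilon/T$ on $S$, then $\mathbb E|\hat S\,\triangle\,S|\le CNT\,r(S)$.*

The three terms of $r(S)$ are an approximation error, the cost of finding $S$, and a term of smaller order in $k/T$. The cost of finding $S$ depends on $\pi(S)$, not on $|S|$.

The mechanism is the following. The product $z^1\circ z^2$ estimates squared signals, so coefficients of opposite sign reinforce one another. Its noise is approximately centered and averages out over every pattern of low price. Growth therefore removes almost all omitted variable bias, at the expense of a model that is too large. Once this bias is gone, least squares handles the correlation among the regressors, and pruning restores the correct model size.

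## 4. Unknown groups

Given an ordering of the $P$ regressors, call a set of consecutive regressors a *run*. Let $\mathcal S(k,s)$ be the set of patterns of width at most $k$ for which **there exists an ordering in which every $S_i$ is a union of at most $s$ runs**.

If the regressors are partitioned into groups and each equation uses at most $s$ of them, we obtain such an ordering by listing the groups one after another. The groups may have different sizes. The class also contains nested classifications and matrices that are banded after an unknown reordering. A few ungrouped regressors, such as own lags, count as runs of length one.

Define

$$\operatorname{Reg}(\hat B)=\frac Tk\,\sup\big\{R(\hat B)-R^*(S)\big\}. \tag{6}$$

The supremum is over $S\in\mathcal S(k,s)$ and all VARs that satisfy Assumptions 1–2 and have $B_{S^c}=0$. An estimator is *uniformly oracle efficient* if $\limsup\operatorname{Reg}(\hat B)\le0$. Limits are taken as $N\to\infty$, with $T$, $k$ and $s\ge1$ depending on $N$.

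**Theorem 2.** *A uniformly oracle efficient estimator exists in each of the following cases.*

1. *Unrestricted computation: $sL/k\to0$ and $kL/T\to0$.*
2. *Time $\exp(O(L^7))$: $k\ge sL^9$ and $T\ge kL^{10}$.*
3. *Polynomial time: $k\ge\sqrt{sN}\,L^4$ and $T\ge kL^{10}$.*
4. *Polynomial time, with (6) restricted to one known ordering: $k\ge sL^6$ and $T\ge kL^{10}$.*

*In cases 2–4 the estimator is that of Section 3 with $\varepsilon=L^{-1/8}$. In these cases it also satisfies $\mathbb E|\hat S\,\triangle\,S|=o(Nk)$ whenever $B_{S^c}=0$ and $B_{ij}^2\ge32KL^{-1/8}/T$ on $S$.*

Case 1 is a standard validation argument and serves as the statistical benchmark. Case 3 is the principal one. It uses no tiles, so nothing about the groups enters the estimator. It also permits $T$ of order $\sqrt N$ up to logarithms when $s$ is bounded.

When $|S|$ is of order $Nk$, the theorem says that the ratio of the risk to the oracle's is at most $1+o(1)$. The last statement then says that all but a vanishing fraction of the pattern is recovered, even if every coefficient is $o(T^{-1/2})$ at the stated rate. There is no conflict with Leeb and Pötscher (2008), since the dimension grows and we do not require exact selection.

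**4.1. Some limitations.** Neither threshold can be lowered substantially. For the second threshold we need the *planted submatrix problem* $\mathrm{PS}(d,k,a)$. One observes a $d\times d$ matrix. Under the null its entries are i.i.d. standard normal. Under the alternative, $a$ is added to every entry of a uniformly random $k\times k$ submatrix.

**Conjecture PS.** *Let $d\to\infty$, $k\le d^{1/2-\delta}$ for a fixed $\delta>0$, and $a^2=o(\log d)$. No randomized polynomial time test for $\mathrm{PS}(d,k,a)$ has size tending to zero and power eventually at least $0.9$.*

This is a Gaussian counterpart of the planted clique conjecture; see Deshpande and Montanari (2015) and Ma and Wu (2015). It is a separate assumption, because the reduction from planted clique in the latter paper requires $a\to0$. The appendix verifies the customary low-degree evidence for it. We count arithmetic operations and Gaussian draws at unit cost.

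Let $\bar R(\hat B)$ be the supremum of $R(\hat B)$ over the VARs in (6).

**Theorem 3.** *Let $p=1$ and $s\ge1$.*

1. *If $T\ge\log N$, every estimator has $\bar R(\hat B)\ge c\log N/T$ for large $N$. Hence $\operatorname{Reg}(\hat B)\to\infty$ if $k=o(\log N)$.*
2. *Let $T\ge N$, $k/\log N\to\infty$, $a\ge1$ and $ak=o(\sqrt N)$. Suppose that $\bar R(\hat B)\le a^2k/(20000\,T)$. Then, for some $d\in[N/5,N]$, there is a test for $\mathrm{PS}(d,k,a)$ with size tending to zero and power eventually at least $0.9$. It calls $\hat B$ once and otherwise takes time polynomial in $N$ and $T$.*
3. *Let $N\le T\le N^{O(1)}$, $k/\log N\to\infty$ and $k\le N^{1/2-\delta}$ for a fixed $\delta>0$. Under Conjecture PS, no polynomial time estimator has $\bar R(\hat B)=o(k\log N/T)$.*

By part 2, the conjecture for constant $a$ already rules out uniform oracle efficiency in the range of part 3.

Some questions remain open. If $s$ grows polynomially in $N$, we do not settle polynomial time efficiency for $\sqrt N<k<\sqrt{sN}$. The reduction requires $T\ge N$. Finally, the guarantees are averages over the equations, and the oracle uses ordinary rather than generalized least squares.

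## 5. Forecasting

In practice the forecast is made from the end of the estimation sample. The final gap ensures that this changes the error only negligibly.

**Corollary 1.** *In each case of Theorem 2, uniformly over the corresponding class,*

$$\frac1N\mathbb E\|y_{T+1}-\hat Bx_{T+1}\|^2\le\frac1N\sum_{i=1}^N\sigma_i^2\Big(1+\frac{|S_i|}T\Big)+o\Big(\frac kT\Big).$$

The leading term is the familiar approximation to the forecast error of a correctly specified regression. The powers of $L$ have not been optimized, and $C_0,C_1$ depend on $K,\rho,p$. We make no claim about performance at the sample sizes of current macroeconomic panels.

## 6. Conclusion

In a large stable Gaussian VAR with sufficiently large shared groups, the oracle's average forecast risk can be attained uniformly without knowledge of the groups. With a bounded number of active groups and enough observations, this is possible once the equations have many more than $\log N$ relevant regressors. It is possible in polynomial time once they have somewhat more than $\sqrt N$. Under Conjecture PS and for $T\ge N$, the latter exponent is optimal. Extensions to heavy tailed errors and to errors with strong common factors are left open.

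## 7. Proofs (appendix)

### 7.1. Preliminaries

Assumption 2 gives $\|B\|\le K$. On the unit circle the lag polynomial has norm at most $1+pK$, and its inverse has norm at most $K/(1-\rho)$. The spectral density is therefore bounded above and below. It follows that $cI\preceq\Gamma\preceq CI$, and that the stacked vector $(x_t,e_t)_{t\le n}$ has covariance at most $CI$.

Call an event *likely* if its complement has probability at most $Ce^{-10L}$. We use three known results.

**(A)** For fixed vectors $a,b$ and $w_t=(x_t',e_t')'$, with probability at least $1-2e^{-u}$,
$$\Big|\frac1n\sum_{t\le n}(a'w_t)(b'w_t)-\mathbb E(a'w_1)(b'w_1)\Big|\le C\|a\|\|b\|\Big(\sqrt{\frac un}+\frac un\Big).$$
This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013) combined with the covariance bound above.

**(B)** Let $M_t$ be adapted $d_1\times d_2$ matrices, each centered Gaussian given the past. Let $v_*$ be the larger of $\|\sum\mathbb E_{t-1}M_tM_t'\|$ and $\|\sum\mathbb E_{t-1}M_t'M_t\|$. Then
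$$\Pr\Big(\Big\|\sum M_t\Big\|>\sqrt{2vu},\ v_*\le v\Big)\le(d_1+d_2)e^{-u}.$$
This is the master tail bound of Tropp (2011) for the symmetric dilation, after each $M_t$ is written as a sum of predictable matrices times independent standard normals.

**(C)** Increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson, 1955).

**Lemma 1.** *Suppose that every block is followed by a gap of length $n\ge CL$. Then the joint law of the blocks and $x_{T+1}$ is within $e^{-10L}$, in total variation, of the product of their marginal laws.*

*Proof.* The process $x_t$ is Markov. Given $x_t=x$, the state $x_{t+n}$ is Gaussian with mean $F^nx$ and a covariance that does not depend on $x$. This covariance is at least $cI$ for $n\ge p$: given the earlier past, the last $p$ errors are an affine function of the last $p$ observations, with linear part of norm at most $1+pK$.

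The laws started from $x$ and $\tilde x$ are thus within $C\rho^n\|x-\tilde x\|$ in total variation. Averaging over independent stationary $x,\tilde x$ gives $C\sqrt N\rho^n$ for each gap. There are at most $T$ gaps. □

All our estimators have loss at most $CT^2$. Lemma 1 therefore lets us treat the blocks as independent, at a cost of at most $CT^{-2}$ in risk. We do so from now on.

### 7.2. Lemmas for a fixed pattern

Fix a block length $n\le T$, an integer $q\ge k$ and a non-random pattern $U$ of width at most $q$. Assume that
$$\eta:=\sqrt{qL/n}\le c$$
for a sufficiently small $c$. Let $E$ be the error matrix of the block, with columns $E_i$, and let $\hat\Gamma=X'X/n$.

Let $b_i$ minimize $\|\beta_i-b\|_\Gamma$ over vectors supported on $U_i$. Define
$$\delta_i=\beta_i-b_i,\qquad\mathcal E(U)=\sum_i\|\delta_i\|_\Gamma^2,\qquad\theta_i=\sqrt n\,(b_i+\Gamma\delta_i).$$
Then $(\Gamma\delta_i)_{U_i}=0$, $\|\delta_i\|\le C$ and $\|\theta_i\|\le C\sqrt n$. Define also
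$$\Pi_iv=v+(I-\Gamma)_{\cdot U_i}\Gamma_{U_i}^{-1}v_{U_i},\qquad\xi_i=n^{-1/2}\Pi_iX'E_i .$$
We have $\|\Pi_i\|\le C$, and $\Pi_i'w-w$ is supported on $U_i$ for every $w$. The matrices $\theta$ and $\xi$ have rows $\theta_i'$ and $\xi_i'$.

**Lemma 2.** *With $\tau=C\sqrt L$, it is likely that, for all $i,j$,*

$$\max_{|V|\le2q}\|(\hat\Gamma-\Gamma)_V\|\le C\eta,\qquad\|X\|+\|E\|\le C(\sqrt N+\sqrt n), \tag{7}$$

$$|\xi_{ij}|\le\tau,\qquad|(X'E_i)_j|\le\tau\sqrt n,\qquad\sqrt n\,|((\hat\Gamma-\Gamma)\delta_i)_j|\le\tau\|\delta_i\|, \tag{8}$$

$$|\hat\sigma_i^2-\sigma_i^2|\le C(\eta+\|\delta_i\|^2), \tag{9}$$

*and that $f_i=z_i-\theta_i-\xi_i$ satisfies*

$$\max_{|V|\le k}\|f_{i,V}\|\le C\sqrt{qL}\,(\eta+\|\delta_i\|). \tag{10}$$

*Proof.* For the first bound in (7), apply (A) with $u=CqL$ on a $1/4$-net of the unit sphere of each coordinate subspace. The second follows from (C) and the usual bound for matrices with independent Gaussian entries. The bounds in (8) follow from (A) with $u=CL$.

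Put $g=n^{-1/2}X'E_i+\sqrt n(\hat\Gamma-\Gamma)\delta_i$. Since $(\Gamma\delta_i)_{U_i}=0$, the normal equations give
$$\sqrt n(\hat b_i-b_i)_{U_i}=\hat\Gamma_{U_i}^{-1}g_{U_i}. \tag{11}$$
Consequently
$$n\hat\sigma_i^2=\|E_i+X\delta_i\|^2-g_{U_i}'\hat\Gamma_{U_i}^{-1}g_{U_i}.$$
By (A), the first term is within $C\sqrt{nL}$ of $n(\sigma_i^2+\|\delta_i\|_\Gamma^2)$. The second is at most $CqL$. This proves (9).

Equation (11) also gives $z_i-\theta_i=\hat\Pi_ig$, where $\hat\Pi_i$ is $\Pi_i$ with $\hat\Gamma$ in place of $\Gamma$. Hence
$$f_i=(\hat\Pi_i-\Pi_i)\,n^{-1/2}X'E_i+\hat\Pi_i\sqrt n(\hat\Gamma-\Gamma)\delta_i .$$
The matrix $\hat\Pi_i-\Pi_i$ vanishes outside the columns $U_i$, and its $V\times U_i$ block has norm at most $C\eta$ by (7). The rows $V$ of $\hat\Pi_i$ involve only the coordinates $V\cup U_i$ and form a matrix of bounded norm. Now (8) gives (10). □

**Lemma 3.** *Let $A$ be a fixed $N\times P$ matrix with $|A_{ij}|\le3\tau$ and $\|A\|^2\le C(Nn+N^2/n)$. It is likely that*
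$$|\langle W,A\circ\xi\rangle|\le CL^{3/2}\pi(W)\qquad\text{for all }W.$$

*Proof.* By (4), it suffices to bound the entries of $A\circ\xi$, its sums over tiles, and its operator norm. The entries are at most $3\tau^2\le CL$ in absolute value.

*Tiles.* For $H\in\mathcal H$, let $w_i'$ be row $i$ of $H\circ A$. Then
$$\langle H,A\circ\xi\rangle=n^{-1/2}\sum_t\sum_ie_{ti}\,w_i'\Pi_ix_t .$$
This is a conditionally Gaussian martingale with total conditional variance at most $K\sum_iw_i'\Pi_i\hat\Gamma\Pi_i'w_i$. Each $\Pi_i'w_i$ has at most $2q$ non-zero entries, so on (7) the variance is at most $CL|H|$. Apply (B) with $u=C\ell L$ and take a union bound. This gives $|\langle H,A\circ\xi\rangle|\le CL\sqrt{\ell|H|}$ for all tiles.

*Operator norm.* Let $A_i'$ be row $i$ of $A$. Write
$$A\circ\xi=n^{-1/2}\sum_t\operatorname{diag}(e_t)G_t,$$
where the predictable matrix $G_t$ has rows $(A_i\circ\Pi_ix_t)'$.

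The first variance matrix in (B) is $\Sigma\circ(n^{-1}\sum_tG_tG_t')$. By the Schur product theorem, its norm is at most $K$ times the largest diagonal entry of the second factor. On (7) this is at most $C\tau^2\operatorname{tr}\hat\Gamma\le CLN$.

The quadratic form of the second variance matrix at a unit vector $v$ is at most
$$K\sum_i(A_i\circ v)'\Pi_i\hat\Gamma\Pi_i'(A_i\circ v).$$
Write $\Pi_i'w$ as $w$ plus a vector supported on $U_i$ and use (7). The last display is then at most
$$2K\sum_i(A_i\circ v)'\hat\Gamma(A_i\circ v)+C\sum_i\|A_i\circ v\|^2\le\frac{2K}n\|\mathcal G\|^2+CLN,$$
where $\mathcal G$ stacks the matrices $A\operatorname{diag}(x_t)$, $t\le n$, vertically.

Suppose for a moment that the $x_{tj}$ were i.i.d. $\mathcal N(0,C)$. Then $\|\mathbb E\mathcal G'\mathcal G\|\le CnLN$ and $\|\mathbb E\mathcal G\mathcal G'\|\le C\|A\|^2$. By (B), it would be likely that
$$\|\mathcal G\|^2\le CL(nLN+\|A\|^2).$$
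This event is symmetric and convex in the regressors, so by (C) it is likely under their actual law.

Both variance matrices therefore have norm at most $CL^2\omega^2$ on a likely event. Applying (B) with $u=CL$ gives $\|A\circ\xi\|\le CL^{3/2}\omega$. □

**Lemma 4.** *Let $M$ be $U$ or $U^c$, and let $z^1,z^2$ come from independent blocks. If $C_1$ is large enough, the following is likely. There is a matrix $Q$, zero off $M$ and with $\theta_{ij}^2/8\le Q_{ij}\le3\theta_{ij}^2$ on $M$, such that for all $W\in\mathcal W$,*

$$|\langle W,M\circ z^1\circ z^2-Q\rangle|\le\lambda\pi(W)+Cn\big(N\eta^3+\eta\,\mathcal E(U)\big). \tag{12}$$

*Proof.* Work on the event of Lemma 2 for both blocks. Fix an entry of $M$, suppress its indices, and put $\varphi=|f^1|+|f^2|$. Then
$$|z^1z^2-(\theta+\xi^1)(\theta+\xi^2)|\le\varphi(|\theta|+\tau)+\varphi^2. \tag{13}$$

If $|\theta|>2\tau$, the product $(\theta+\xi^1)(\theta+\xi^2)$ lies in $[\theta^2/4,9\theta^2/4]$. The right side of (13) is then at most $\theta^2/8+6\varphi^2$. Thus $z^1z^2$ is within $6\varphi^2$ of some $Q\in[\theta^2/8,3\theta^2]$.

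Let $M_0$ be the set of entries of $M$ with $|\theta|\le2\tau$. This set is non-random. On it, take $Q=\theta^2$ and expand
$$(\theta+\xi^1)(\theta+\xi^2)=\theta^2+\theta\xi^1+(\theta+\xi^1)\xi^2 .$$
Returning to matrix notation, we have
$$M\circ z^1\circ z^2=Q+A^1\circ\xi^1+A^2\circ\xi^2+\Delta,$$
where $A^1=M_0\circ\theta$, $A^2=M_0\circ(\theta+\xi^1)$ and $|\Delta_{ij}|\le3\tau\varphi_{ij}+6\varphi_{ij}^2$.

We check the conditions of Lemma 3. The entries of $A^1$ and $A^2$ are at most $3\tau$ in absolute value, and $\|A^1\|_F^2\le CNn$.

* If $M=U$, then $\|A^2\|_F^2\le CNqL\le CNn$.
* If $M=U^c$, then $A^2-\xi^1=A^1-M_0^c\circ\xi^1$. An entry of $M_0^c$ either belongs to $U$ or has $|\xi^1_{ij}|\le|\theta_{ij}|$. Hence $\|A^2-\xi^1\|_F^2\le CNn$. On the first block, (8) gives $\|\xi^1-n^{-1/2}E'X\|_F^2\le CNqL$, and (7) gives $\|E'X\|^2/n\le C(N^2/n+n)$.

In both cases $\|A^2\|^2\le C(Nn+N^2/n)$. Apply Lemma 3 to $A^1$ and, conditionally on the first block, to $A^2$. The two noise terms contribute at most $\lambda\pi(W)$.

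Finally, each row of $W\in\mathcal W$ is a convex combination of indicators of sets of size at most $k$. By (10), Cauchy–Schwarz, $\|\delta_i\|\le C$ and $qL=n\eta^2$,
$$\sum_jW_{ij}|\Delta_{ij}|\le Cn\eta^2(\eta+\|\delta_i\|)\le Cn(\eta^3+\eta\|\delta_i\|^2).$$
Summing over $i$ proves (12). □

**Lemma 5.** *Let $\hat B^U$ be least squares on $U$, truncated as in the refitting step, on a block of length $n$. Then*
$$NR(\hat B^U)\le(1+C\eta)\sum_i\frac{\sigma_i^2|U_i|}n+C_2\|B_{U^c}\|_F^2+\frac{CN}{T^2}.$$

*Proof.* On the event of Lemma 2, the estimates are unique and have bounded norm, so no truncation occurs. By (7), (8) and (11),
$$\|\hat b_i-b_i\|_\Gamma\le(1+C\eta)\,n^{-1}\|\Gamma_{U_i}^{-1/2}(X'E_i)_{U_i}\|+C\eta\|\delta_i\| .$$
Use $(a+\eta b)^2\le(1+\eta)(a^2+\eta b^2)$ and the orthogonality of $\delta_i$ to vectors supported on $U_i$. This gives
$$\|\hat b_i-\beta_i\|_\Gamma^2\le(1+C\eta)\,n^{-2}\|\Gamma_{U_i}^{-1/2}(X'E_i)_{U_i}\|^2+C\|\delta_i\|_\Gamma^2 .$$
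The vectors $x_te_{ti}$ are martingale differences. Hence $\mathbb E\|\Gamma_{U_i}^{-1/2}(X'E_i)_{U_i}\|^2=n\sigma_i^2|U_i|$ exactly. Moreover, $\mathcal E(U)\le C\|B_{U^c}\|_F^2$. Off the likely event, each row has loss at most $CT^2$. □

### 7.3. Proofs of the main results

*Proof of Theorem 1.* Take $q=Jk$. Then $\eta^2\le CkL^3/(\varepsilon T)$. If $c_0$ is small, $\eta$ is small and $n\ge CL$, so the lemmas apply. Each step uses new blocks, so we may condition on its input pattern. Put
$$\Psi=\|B_{S^c}\|_F^2+\lambda\pi(S)/n+N\eta^3\le C\varepsilon N\,r(S).$$
Since $\eta^3\ge T^{-3/2}$, all contributions from unlikely events are absorbed by $C\Psi$. So is the optimization error in (5).

*Growth.* The vector $\Gamma\delta_i$ vanishes on $U_i$, while $\delta_i=\beta_i$ off $U_i$. Therefore
$$\|\delta_i\|_\Gamma^2\le\|\delta_i\|\,\|(\Gamma\delta_i)_{S_i}\|+\|\beta_{i,S_i^c}\|\,\|\Gamma\delta_i\|,$$
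which implies $\|(\Gamma\delta_i)_{S_i}\|^2\ge c\|\delta_i\|_\Gamma^2-C\|\beta_{i,S_i^c}\|^2$. For the matrix $Q$ of Lemma 4 with $M=U^c$, it follows that
$$\langle S,Q\rangle/n\ge c\,\mathcal E(U)-C\|B_{S^c}\|_F^2 .$$

Compare $\hat W$ with $S$ in (5), and apply (12) to both. The terms $\lambda\pi(\hat W)$ cancel, and for small $\eta$ we obtain
$$\langle\hat W,Q\rangle/n\ge\langle S,Q\rangle/n-C\Psi-C\eta\,\mathcal E(U)\ge c\,\mathcal E(U)-C\Psi .$$

Adding a set $V$ to $U_i$ lowers $\|\delta_i\|_\Gamma^2$ by at least $\|(\Gamma\delta_i)_V\|^2/\|\Gamma\|$. To see this, add $(\Gamma\delta_i)_V/\|\Gamma\|$ to the coordinates $V$ of $b_i$. The expected decrease in $\mathcal E$ from the rounding of $\hat W$ is thus at least $c\langle\hat W,Q\rangle/n$.

Let $\mathcal E_j$ be the value after $j$ rounds. It never increases, $\mathcal E_0\le CN$, and we have shown that
$$\mathbb E\mathcal E_{j+1}\le(1-c)\,\mathbb E\mathcal E_j+C\Psi .$$
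The constant $c$ does not depend on $C_0$. Choose $C_0$ so that $(1-c)^J\le T^{-2}$. Then
$$\mathbb E\mathcal E_J\le C\Psi. \tag{14}$$

*Pruning.* Now use Lemma 4 with $M=U$. Since $b_i$ vanishes off $U_i$, we have $nb_{ij}^2/8\le Q_{ij}\le3nb_{ij}^2$ for all entries.

Let $\Lambda_{ij}=\varepsilon n\sigma_i^2/T$. By (9) and $k\le n\eta^2$, every $W\in\mathcal W$ satisfies
$$|\langle W,\hat\Lambda-\Lambda\rangle|\le Cn(N\eta^3+\mathcal E_J).$$
Let $\mathbf 1$ be the matrix of ones. Comparing $\hat W$ with $S$ as before gives
$$\langle\mathbf 1-\hat W,Q\rangle+\langle\hat W,\Lambda\rangle\le\langle\mathbf 1-S,Q\rangle+\langle S,\Lambda\rangle+Cn(\Psi+\mathcal E_J).$$

Use $B_{ij}^2/2-\delta_{ij}^2\le b_{ij}^2\le2B_{ij}^2+2\delta_{ij}^2$, divide by $n$ and take expectations. The inclusion probabilities of $\hat S$ are $\hat W_{ij}$, so (14) yields
$$\tfrac1{16}\,\mathbb E\|B_{\hat S^c}\|_F^2+\varepsilon N\,\mathbb ER^*(\hat S)\le\varepsilon NR^*(S)+C\Psi. \tag{15}$$

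*Refitting.* Condition on $\hat S$ and apply Lemma 5 to the long block with $q=k$. Since $(1-\varepsilon/2)^{-1}\le1+\varepsilon$ and $\eta k/T\le\eta^3$,
$$NR(\hat B)\le(1+\varepsilon)N\,\mathbb ER^*(\hat S)+C_2\,\mathbb E\|B_{\hat S^c}\|_F^2+CN\eta^3 .$$
Take $c_0\le1/(16C_2)$ and multiply (15) by $(1+\varepsilon)/\varepsilon$. This proves part 1.

Under the condition of part 2, $\|B_{\hat S^c}\|_F^2/16\ge2\varepsilon NR^*(S\setminus\hat S)$. Moreover,
$$R^*(\hat S)-R^*(S)+2R^*(S\setminus\hat S)=R^*(\hat S\,\triangle\,S)\ge\frac{|\hat S\,\triangle\,S|}{KNT}.$$
Part 2 now follows from (15). □

*Proof of Theorem 2.* We begin with cases 2–4. With $\varepsilon=L^{-1/8}$ and $T\ge kL^{10}$, Theorem 1 applies for large $N$. Since $R^*(S)\le Kk/T$, it gives
$$\operatorname{Reg}(\hat B)\le C\Big(L^{-1/8}+L^{11/4}\sup_S\frac{\pi(S)}{Nk}+L^{-3/16}\Big).$$
Both efficiency and the selection statement follow once we show that $\pi(S)\le CNk/L^3$.

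*Case 3.* Take $\mathcal H=\emptyset$. Permuting columns does not change the nuclear norm, so use the ordering associated with $S$. Each run is a disjoint union of dyadic intervals, with at most two of each length.

The part of $S$ that corresponds to one length factors as $G_1G_2$. Here $G_1$ is a zero-one matrix with at most $2s$ ones per row, and the rows of $G_2$ indicate disjoint intervals. Its nuclear norm is at most $\|G_1\|_F\|G_2\|_F\le\sqrt{2sNP}$. Summing over lengths gives $\|S\|_*\le CN\sqrt s\,L$.

Since $n\ge k\ge\sqrt N$, we have $\omega\le2\sqrt N$. Thus $\pi(S)\le CN\sqrt{sN}\,L\le CNk/L^3$.

*Case 2.* Let $\ell=\lceil L^6\rceil$ and let $\mathcal H$ consist of all products of $\ell$ rows and $\ell$ columns. Then $|\mathcal H|\le(NP)^\ell=\exp(O(L^7))$.

Cut the ordering associated with $S$ into cells of $\ell$ consecutive columns. Each run consists of full cells and at most $2\ell$ further entries. For each cell, arrange the rows that use it into sets of $\ell$. Fewer than $\ell$ rows remain. This expresses $S$ as at most $Nk/\ell^2$ tiles and at most $2s\ell N+P\ell$ single entries. Hence
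$$\pi(S)\le Nk/\sqrt\ell+2s\ell N+P\ell\le CNk/L^3 .$$

*Case 4.* Let $\mathcal H$ consist of the sets $\{i\}\times I$, where $I$ is a run of length at most $k$ in the known ordering. We may take $\ell=2$. By Cauchy–Schwarz, $\pi(S)\le N\sqrt{2sk}\le CNk/L^3$.

*Case 1.* Put $\varepsilon=(sL/k+kL/T)^{1/3}$ and $n=\lfloor\varepsilon T/6\rfloor$. Use a validation block of length $n$ and an estimation block, each followed by a gap of length $n$. On the estimation block, compute the truncated least squares estimate $\hat B^{S'}$ for every $S'\in\mathcal S(k,s)$. Let $\hat S$ minimize the sum of squared residuals on the validation block.

Counting orderings and endpoints of runs gives $|\mathcal S(k,s)|\le P!\,(P+1)^{2sN}$. Thus $u:=\log|\mathcal S(k,s)|+10L\le CsNL$.

All sums below are over the validation block. Write $\mathcal L(S')=\sum_t\|(\hat B^{S'}-B)x_t\|^2$. For any fixed matrix $G$,
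$$\mathbb E\exp\Big(\mu\sum_te_t'Gx_t-\tfrac12K\mu^2\sum_t\|Gx_t\|^2\Big)\le1 .$$
Condition on the estimation block. Take $\mu=\varepsilon/(2K)$ and $G=\hat B^{S'}-\hat B^S$, and apply Markov's inequality and a union bound over $S'$. It is likely that
$$\mathcal L(\hat S)-\mathcal L(S)\le2\sum_te_t'(\hat B^{\hat S}-\hat B^S)x_t\le\varepsilon\big(\mathcal L(\hat S)+\mathcal L(S)\big)+4Ku/\varepsilon .$$

Every row of $\hat B^{S'}-B$ has at most $2k$ non-zero entries, and $\sqrt{kL/n}\le C\varepsilon$. By (7), $\mathcal L(S')/n$ is within a factor $1\pm C\varepsilon$ of the population loss, simultaneously for all $S'$. Therefore
$$R(\hat B^{\hat S})\le(1+C\varepsilon)R(\hat B^S)+\frac{CsL}{\varepsilon^2T}+\frac C{T^2}.$$
Lemma 5 and $sL\le\varepsilon^3k$ now give $\operatorname{Reg}(\hat B^{\hat S})\le C(\varepsilon+1/T)\to0$. □

*Proof of Theorem 3.* Put $h=\lfloor N/2\rfloor$ and $\Sigma=I$. Given $m$, choose uniformly at random $G=\lfloor h/(2m)\rfloor$ submatrices of size $m\times m$ in an $h\times h$ array, with disjoint row sets and disjoint column sets. Let $S$ be their union.

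Let $B$ equal $\alpha S$ in rows $1,\dots,h$ and columns $h+1,\dots,2h$, and zero elsewhere. Then $B^2=0$, $\|B\|=\alpha m$ and $\Gamma=I+BB'\succeq I$. If $m\le k$ and $\alpha m\le\rho$, this VAR belongs to the class in (6).

*Part 1.* Take $m=1$ and $\alpha^2=\min(\rho^2,1/4)\log N/T$. Reveal everything about $S$ except the column of one chosen entry. That column is uniform on at least $h/2$ candidates. The law of $x_1$ is the same for all candidates, and the Kullback–Leibler divergence between the laws of the sample for any two is $T\alpha^2$.

By Fano's inequality, every rule misses the column with probability at least $1/2$ for large $N$. The candidate rows are $\sqrt2\alpha$ apart, so the expected loss in this row is at least $\alpha^2/4$. Summing over the $G$ rows gives $\bar R\ge G\alpha^2/(4N)\ge c\log N/T$.

*Part 2.* Take $m=k$, $d=h-(G-1)k$ and $\alpha=a/(3\sqrt T)$. For large $N$ we have $d\ge N/5$, $G\ge N/(5k)$ and $\alpha k\le\rho$.

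Let $M$ be an instance of $\mathrm{PS}(d,k,a)$. Draw $G-1$ of the submatrices, and place $M$ in the $d$ unused rows and $d$ unused columns. Fill the other entries with independent standard normals, and add $a$ on the drawn submatrices. Call the result $\tilde M$. Under the alternative, $\tilde M$ is $aS$ plus standard Gaussian noise. The hidden submatrix is exchangeable with the other $G-1$.

We now turn $\tilde M$ into a sample from the VAR. Generate series $h+1,\dots,N$ as standard Gaussian white noise at times $-1,\dots,T$. Let $X$ be the $(T+1)\times h$ matrix of series $h+1,\dots,2h$ at times $-1,\dots,T-1$. Since $T\ge N$, we have $\|X\|^2\le9T$ with probability tending to one. If this fails, accept the null. Otherwise generate the first $h$ series at times $0,\dots,T$ as
$$Y=\frac{X\tilde M'}{3\sqrt T}+\Big(I-\frac{XX'}{9T}\Big)^{1/2}\Xi,$$
where $\Xi$ has independent standard normal entries. Given $X$ and $S$, the entries of $Y-\alpha XS'$ are i.i.d. standard normal. Up to an event of vanishing probability, we have sampled the VAR exactly.

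Compute $\hat B$ and threshold its relevant $h\times h$ part at $\alpha/2$. Each disagreement with $S$ costs at least $\alpha^2/4$ in squared error. The expected number of disagreements is therefore at most $4N\bar R/\alpha^2\le36Nk/20000$.

By exchangeability, the expected number in the $k$ rows of the hidden submatrix is at most $0.009k^2$. By Markov's inequality, with probability at least $0.91-o(1)$, one of these rows has at most $k/10$ disagreements. The columns of $M$ selected in that row then differ from the hidden columns in at most $k/10$ places.

The test examines every row whose selected set $V$ of columns of $M$ has at most $2k$ elements. It rejects if, for some such $V$, the $k$ largest row sums of $M$ over $V$ add up to more than $ak^2/2$.

By a union bound, with probability tending to one, all noise submatrices with $k$ rows and at most $2k$ columns have sums bounded in absolute value by $Ck^{3/2}\sqrt{\log N}=o(ak^2)$. The size therefore tends to zero. Under the alternative, the row found above gives a statistic of at least $(0.9-o(1))ak^2$. The power is at least $0.91-o(1)$.

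*Part 3.* Suppose that a polynomial time estimator has $\bar R=o(k\log N/T)$. Put $a^2=\max(1,20000\,T\bar R/k)$. Then $a^2=o(\log N)$, $ak=o(\sqrt N)$, and eventually $k\le d^{1/2-\delta/2}$. The test in part 2 contradicts Conjecture PS. □

*Proof of Corollary 1.* The left side equals $\operatorname{tr}\Sigma/N+\mathbb E\|(\hat B-B)x_{T+1}\|^2/N$. By Lemma 1, the pair $(\hat B,x_{T+1})$ can be coupled with an independent pair having the same marginals, so that the two agree on a likely event.

We always have $\|(\hat B-B)x\|^2/N\le CT^2\|x\|^2$, and $\mathbb E\|x_t\|^4\le CN^2$. By Cauchy–Schwarz, the second term differs from $R(\hat B)$ by at most $CT^2Ne^{-5L}=o(k/T)$. Now apply Theorem 2. □

*Evidence for Conjecture PS.* In a Gaussian additive model with random signal $Z$, the projection of the likelihood ratio on polynomials of degree at most $r$ has squared norm $\mathbb E\sum_{j\le r}\langle Z,\tilde Z\rangle^j/j!$, where $\tilde Z$ is an independent copy (Kunisky et al., 2019). Here $\langle Z,\tilde Z\rangle=a^2uv$. The row and column overlaps $u,v$ are independent, and $\Pr(u\ge j)\le(k^2/d)^j\le d^{-2\delta j}$.

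For $u,v\ge1$, put $w=u+v$ and $t=\min\{1,\delta\log d/(a^2w)\}$. If $r\le\delta^2\log^2d/(2a^2)$, the truncated series is at most $t^{-r}e^{ta^2w^2}\le d^{3\delta w/2}$. Summing over $u,v$ shows that the squared norm tends to one. When $a^2=o(\log d)$, this covers degrees of larger order than $\log d$. The calculation supports the conjecture but does not prove it.
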